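# A pathwise proof of BIBO stability for the stable spline prior

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a simpler proof of the theorem of Pillonetto and De Nicolao that a measurable zero-mean Gaussian process with stable spline autocovariance has its realizations in $\mathbf L^p$, $p\ge 1$, almost surely. At time $t$, a realization of their prior is the integral of a continuous function on $[0,1]$ over an interval of length $e^{-\beta t}$. It is therefore bounded by a multiple of $e^{-\beta t}$, which settles all exponents $0<p\le\infty$ at once, without series expansions or moments. A routine step carries the bound to every measurable version of the process. A second, independent argument gives the same conclusion without Gaussianity. We also derive directly the companion result, namely the spectral description of the reproducing kernel Hilbert space and its density in the continuous functions on compact sets.

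*Key words:* linear system identification; stable spline kernel; BIBO stability; Gaussian processes; reproducing kernel Hilbert spaces

## 1 Introduction

We consider the stable spline prior, introduced by Pillonetto and De Nicolao [10] as a model for the impulse response of a linear time-invariant system. It is an integrated Wiener process evaluated at $e^{-\beta t}$, with $\beta>0$, and its autocovariance $K$ is called the stable spline kernel. The theorem that justifies the construction, and its name, is Proposition 10 of [10]: with probability one, the realizations lie in $\mathbf L^p$ for $p\ge1$, so that they describe BIBO-stable systems.

Two routes to this result are available. The original one expands the integrated Wiener process in its Karhunen–Loève series. It requires the explicit eigenfunctions, uniform bounds on their coefficients, the growth of the roots of a transcendental equation, and control of a random series near the origin. The second route, the simplest earlier proof known to us, is the moment argument

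$$
\mathbf E\int_0^\infty|\tilde f(t)|^p\,dt=m_p\int_0^\infty K(t,t)^{p/2}\,dt<\infty, \tag{1}
$$

where $m_p$ is the $p$-th absolute moment of a standard normal variable and $K(t,t)=e^{-3\beta t}/3$. This argument is classical for Gaussian measures on $\mathbf L^p$ [11]. For $p=1$ it gives the stability test used in system identification [3,8], which Khosravi and Smith proved to be also necessary for Gaussian processes [6, Lemmas 13 and 14]. It interchanges expectation and integral, evaluates a Gaussian moment, and passes from a finite mean to almost sure finiteness. It treats one finite exponent at a time.

The proof proposed here works on a single realization. If $B$ is the Wiener process from which the prior is built, then

$$
\left|\int_0^{e^{-\beta t}}B(u)\,du\right|\le e^{-\beta t}\max_{0\le u\le1}|B(u)|. \tag{2}
$$

For the prior as constructed in [10], this is the whole proof. None of the steps in (1) is needed, and the only fact used is that a continuous function on $[0,1]$ is bounded. The conclusion is also stronger, since it is a pointwise bound and covers $p=\infty$. A routine change-of-version step extends it to any measurable Gaussian process with the same mean and autocovariance. Since (1) is itself short, and applies to general kernels, the gain over it lies in the tools required and in the conclusion, rather than in length.

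The representation used in (2) comes from [10], as does the idea of examining the integrated Wiener process divided by its argument. Our observation is that this ratio is an average of $B$, so that it need not be expanded in a series. Exponential decay of the realizations is a familiar property of the prior, see e.g. [2], and we do not claim it as new.

The material is arranged in the following way. Section 2 fixes the notation. Section 3 states the stability theorem, and then shows that neither the Wiener process nor Gaussianity is needed for it. Section 4, which is independent of Section 3, treats the companion result on the reproducing kernel Hilbert space (RKHS), Proposition 11 of [10]. Conclusions follow, and all proofs are in the appendix. No proposition of [10] is used.

## 2 Preliminaries

Let $X=[0,+\infty)$ and $S=[0,1]$, and fix $\beta>0$. The cubic spline kernel is the symmetric function on $S\times S$ given by

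$$
W(x,y)=\frac{x^2}{2}\Big(y-\frac x3\Big),\qquad x\le y,
$$

and the stable spline kernel is

$$
K(s,t)=W(e^{-\beta s},e^{-\beta t}),\qquad s,t\in X.
$$

Let $B$ be a standard Wiener process on $S$, that is, a zero-mean Gaussian process with continuous realizations and autocovariance $\min(u,v)$. The prior of [10] is

$$
f_B(t)\doteq\int_0^{e^{-\beta t}}B(u)\,du,\qquad t\in X. \tag{3}
$$

It is a zero-mean Gaussian process. Its autocovariance is $K$ because, for $x\le y$,

$$
\int_0^x\!\!\int_0^y\min(u,v)\,dv\,du=\int_0^x\Big(uy-\frac{u^2}{2}\Big)du=W(x,y).
$$

Throughout, processes are jointly measurable in time and in the random outcome. This is the usual convention for integrating realizations [6], it is also required by (1), and it is how we read the standing measurability assumption of [10].

## 3 Stable spline prior: BIBO stability

### 3.1 The stability theorem

For a process $\tilde f$ on $X$, define the random variable

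$$
M\doteq\sup_{r\in X\cap\mathbf Q}e^{\beta r}|\tilde f(r)|. \tag{4}
$$

The next result contains Proposition 10 of [10].

**Proposition 1** *Let $\tilde f$ be a measurable zero-mean Gaussian process on $X$ with autocovariance $K$. With probability one, $M$ is finite and*

$$
|\tilde f(t)|\le Me^{-\beta t} \tag{5}
$$

*for almost every $t\in X$, and for every $t$ if the realization is continuous. Hence, on a single event of probability one, $\tilde f\in\mathbf L^p(X)$ for all $0<p\le\infty$. In particular, $\tilde f$ is almost surely the impulse response of a BIBO-stable system, with $\|\tilde f\|_1\le M/\beta$.*

**Remark 2** *The full model of [10] multiplies $\tilde f$ by a scale factor $\lambda>0$ and adds $\theta e^{-\beta t}$. For each value of $\theta$, this replaces $M$ in (5) by $\lambda M+|\theta|$. The discrete-time model is covered too, because the supremum (4) includes the nonnegative integers.*

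### 3.2 Removing Gaussianity

One might suspect that (2) merely moves the difficulty into the construction of the Wiener process. The following result shows that it does not. Its proof uses only the formula for $W$, the Cauchy–Schwarz inequality and monotone convergence, followed by the same change-of-version step.

**Proposition 3** *Let $\tilde f$ be a measurable zero-mean process on $X$ with autocovariance $K$, not necessarily Gaussian. Then*

$$
\mathbf E[M^2]\le\tfrac12,
$$

*and all the conclusions of Proposition 1 hold.*

Non-Gaussian priors with a prescribed autocovariance were recently studied, in discrete time, by Pillonetto and Bisiacco [7], who ask when at least one of them is stable. For the stable spline kernel, every such prior obeys (5). The moment argument does not reach $p>2$ in this generality, because $\mathbf E|\tilde f(t)|^p$ may be infinite. The sums in our proof are a weighted form of those in F. Riesz's test for a square integrable derivative [13].

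## 4 Stable spline kernel: the hypothesis space

Let $\mathcal H_K$ be the RKHS of $K$. It is the unique Hilbert space of functions on $X$ that contains every $K(\cdot,s)$ and satisfies $\langle g,K(\cdot,s)\rangle=g(s)$ [1]. Let $\mathbf L^2_\nu(X)$ be the space of square integrable functions for the measure $d\nu=\beta e^{-\beta t}dt$. We first restate Definition 7 of [10] in a compact form.

**Definition 4** *For $j\ge1$, let $\alpha_j$ be the root of*

$$
\cos\alpha+1/\cosh\alpha=0 \tag{6}
$$

*nearest to $(j-\frac12)\pi$. Put $\lambda_j=\alpha_j^{-4}$ and $\varepsilon_j=\tanh\alpha_j/\sin\alpha_j$. With $\alpha=\alpha_j$ and $\varepsilon=\varepsilon_j$, set*

$$
\phi_j(x)=c_j\Big[e^{-\alpha x}+\varepsilon e^{-\alpha(1-x)}-(1+\varepsilon e^{-\alpha})\cos\alpha x+(1-\varepsilon e^{-\alpha})\sin\alpha x\Big], \tag{7}
$$

*where $c_j>0$ gives unit norm in $\mathbf L^2(S)$. Finally, set $\rho_j(t)=\phi_j(e^{-\beta t})$.*

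The constants $C_4$ and $C_3$ of [10] are $c_j$ and $\varepsilon_jc_j$. The next result contains Proposition 11 of that paper.

**Proposition 5** *The functions $\rho_j$ form an orthonormal basis of $\mathbf L^2_\nu(X)$, and*

$$
\mathcal H_K=\Big\{g=\sum_{j\ge1}a_j\rho_j\ :\ \sum_{j\ge1}\frac{a_j^2}{\lambda_j}<\infty\Big\},\qquad \|g\|_{\mathcal H_K}^2=\sum_{j\ge1}\frac{a_j^2}{\lambda_j}, \tag{8}
$$

*where the series for $g$ converges uniformly and in $\mathbf L^2_\nu(X)$. Moreover, every continuous function on a compact set $X_1\subset X$ is a uniform limit on $X_1$ of elements of $\mathcal H_K$.*

The derivation in [10] quotes the eigenanalysis of $W$, a Mercer theorem for noncompact domains, and an approximation theorem for Green's functions. Ours writes the integral operator of $W$ as the square of a self-adjoint operator. It then needs only the spectral theorem for compact self-adjoint operators and the Stone–Weierstrass theorem.

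The separate ingredients are known. The description of $\mathcal H_K$ through double integration and a change of variable appears in [15,9] and is revisited in [4]. Reflection of the interval is a standard way to symmetrize the Volterra operator [5]. The singular values of repeated integration are studied in [12], and the Stone–Weierstrass theorem is the usual tool for proving density of an RKHS [14].

## 5 Conclusions

The stable spline prior is BIBO stable because it integrates a bounded function over an exponentially shrinking interval. This yields an exponential envelope, and with it every $\mathbf L^p$ property. The envelope persists for all measurable zero-mean processes with the same autocovariance. The eigenfunctions of the kernel describe the hypothesis space but play no part in stability. Our arguments exploit the particular form of $K$, so for general Gaussian priors the test in [6] remains the appropriate tool.

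## Appendix

### Proof of Proposition 1

*The prior (3).* Each realization of $B$ is continuous on $S$, hence bounded, and

$$
|f_B(t)|\le e^{-\beta t}\max_S|B|\qquad\text{for all }t\in X.
$$

So $M\le\max_S|B|<\infty$, and (5) holds by continuity. Since $e^{-\beta t}$ lies in every $\mathbf L^p(X)$ and has integral $1/\beta$, the remaining claims follow from (5).

*Change of version.* Any $\tilde f$ as in the statement has the same finite-dimensional distributions as $f_B$. As (4) involves countably many times, $M$ has the same law for both processes and is almost surely finite. Inequality (5) holds at rational times by definition, hence at all times for a continuous realization.

In general, fix $t\in X$. By continuity of $K$, there are rationals $r_n\to t$ in $X$ with $\mathbf E(\tilde f(r_n)-\tilde f(t))^2\le2^{-n}$. Then $\tilde f(r_n)\to\tilde f(t)$ almost surely, so (5) holds almost surely at $t$. By Fubini's theorem, with probability one it holds for almost every $t$. ∎

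### Proof of Proposition 3

Define $z$ on $S$ by $z(e^{-\beta t})=\tilde f(t)$ and $z(0)=0$, so that $\mathbf E[z(x)z(y)]=W(x,y)$. For $0\le x<y\le1$,

$$
\mathbf E(z(y)-z(x))^2=(y-x)^2\,\frac{y+2x}{3}\le(y^2-x^2)\,\frac{y-x}{2}. \tag{9}
$$

Given $0=x_0<x_1<\dots<x_n\le1$, put

$$
V=\sum_{i=1}^n\frac{(z(x_i)-z(x_{i-1}))^2}{x_i^2-x_{i-1}^2}.
$$

By (9), $\mathbf E[V]\le\frac12$. The first $k$ increments of $z$ sum to $z(x_k)$, and the first $k$ denominators sum to $x_k^2$. The Cauchy–Schwarz inequality therefore gives $z(x_k)^2\le x_k^2V$, whence

$$
\mathbf E\Big[\max_{1\le k\le n}\frac{z(x_k)^2}{x_k^2}\Big]\le\frac12 .
$$

Let the finite set $\{x_1,\dots,x_n\}$ increase to $\{e^{-\beta r}:r\in X\cap\mathbf Q\}$. Monotone convergence gives $\mathbf E[M^2]\le\frac12$, so $M$ is almost surely finite. The passage from rational times to (5) in the previous proof did not use Gaussianity, and applies unchanged. ∎

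### Proof of Proposition 5

*The space.* Let $G_x(u)=\max(x+u-1,0)$, and define an operator on $\mathbf L^2(S)$ by

$$
(Ah)(x)=\langle h,G_x\rangle=\int_0^x(x-v)\,h(1-v)\,dv .
$$

Its kernel is continuous and symmetric, so $A$ is compact and self-adjoint. The function $Ah$ is the second primitive of $h(1-x)$ with zero value and slope at the origin. In particular, $A$ is injective. For $x\le y$,

$$
\langle G_x,G_y\rangle=\int_0^x(x-v)(y-v)\,dv=W(x,y).
$$

Put $(Th)(t)=(Ah)(e^{-\beta t})$. Then $T$ is injective, and we give its range the inner product that makes $T$ an isometry. We have $K(\cdot,s)=TG_{e^{-\beta s}}$, and

$$
\langle Th,K(\cdot,s)\rangle=\langle h,G_{e^{-\beta s}}\rangle=(Th)(s).
$$

Thus the range of $T$ is $\mathcal H_K$.

*Density.* For each polynomial $P$, the function $x^2P(x)$ has zero value and slope at the origin, so it lies in the range of $A$. Hence $e^{-2\beta t}P(e^{-\beta t})\in\mathcal H_K$.

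Let $g$ be continuous on $X_1$ and let $\delta>0$. The polynomials in $e^{-\beta t}$ form an algebra that contains the constants and separates points. By the Stone–Weierstrass theorem, some $P$ satisfies $|e^{2\beta t}g(t)-P(e^{-\beta t})|<\delta$ on $X_1$. Multiplying by $e^{-2\beta t}\le1$ gives the required approximation.

*The eigenfunctions.* Since $A$ is compact, self-adjoint and injective, $\mathbf L^2(S)$ has an orthonormal basis of eigenfunctions of $A$, with nonzero real eigenvalues. Write a nonzero real number as $\mu=\varepsilon/\alpha^2$, with $\varepsilon=\pm1$ and $\alpha>0$. Then $A\phi=\mu\phi$ if and only if $\phi$ is twice continuously differentiable and

$$
\phi''(x)=\varepsilon\alpha^2\phi(1-x),\qquad\phi(0)=\phi'(0)=0. \tag{10}
$$

The even and odd parts of $\phi$ about $x=\frac12$ satisfy $\phi_e''=\varepsilon\alpha^2\phi_e$ and $\phi_o''=-\varepsilon\alpha^2\phi_o$. With $w=\alpha(x-\frac12)$, the solutions of the differential equation are therefore

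$$
\phi=a\cosh w+b\sin w\quad(\varepsilon=1),\qquad \phi=a\sinh w+b\cos w\quad(\varepsilon=-1).
$$

The boundary conditions form a $2\times2$ linear system for $(a,b)$. Its matrix is nonzero, and its determinant is, up to a nonzero factor,

$$
D_\varepsilon=\cosh\tfrac\alpha2\cos\tfrac\alpha2-\varepsilon\sinh\tfrac\alpha2\sin\tfrac\alpha2 .
$$

So $\mu$ is an eigenvalue exactly when $D_\varepsilon=0$, and it is then simple.

The half-angle formulas give $2D_1D_{-1}=1+\cos\alpha\cosh\alpha$. If $D_\varepsilon=0$, then neither $\sin\frac\alpha2$ nor $\cos\frac\alpha2$ vanishes, and $\varepsilon$ is the sign of their product, which is the sign of $\sin\alpha$. Also, (6) implies $|\sin\alpha|=\tanh\alpha$. Hence the eigenvalues correspond one-to-one to the positive roots $\alpha$ of (6), with $\varepsilon=\tanh\alpha/\sin\alpha$.

For an eigenfunction we have $a\ne0$, because a nonzero sinusoid has no double zero. Its hyperbolic term is thus a nonzero multiple of $e^{-\alpha x}+\varepsilon e^{-\alpha(1-x)}$. Its trigonometric term is a combination of $\cos\alpha x$ and $\sin\alpha x$, whose coefficients are fixed by the boundary conditions in (10). Up to normalization, this gives (7).

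It remains to enumerate the roots. The function $F(\alpha)=\cos\alpha+1/\cosh\alpha$ has sign $(-1)^j$ at $j\pi$, for $j\ge0$. At a positive root,

$$
F'(\alpha)=-\sin\alpha-\frac{\tanh\alpha}{\cosh\alpha}
$$

is nonzero and has the sign of $-\sin\alpha$, since $|\sin\alpha|=\tanh\alpha$ and $\cosh\alpha>1$. This sign is constant on $((j-1)\pi,j\pi)$, so that interval contains exactly one root. It is the root nearest to the midpoint, namely $\alpha_j$. Therefore $\{\phi_j\}$ is an orthonormal basis of $\mathbf L^2(S)$, and $A\phi_j=\varepsilon_j\sqrt{\lambda_j}\,\phi_j$.

*The expansion.* The substitution $x=e^{-\beta t}$ is a unitary map from $\mathbf L^2(S)$ onto $\mathbf L^2_\nu(X)$, so $\{\rho_j\}$ is an orthonormal basis of $\mathbf L^2_\nu(X)$. Likewise, $T$ is unitary onto $\mathcal H_K$, so the functions $T\phi_j=\varepsilon_j\sqrt{\lambda_j}\,\rho_j$ form an orthonormal basis of $\mathcal H_K$. This is (8). Finally, $|(Th)(t)|\le\|h\|\,\|G_{e^{-\beta t}}\|\le\|h\|$. Convergence in $\mathcal H_K$ thus implies uniform convergence, and hence convergence in $\mathbf L^2_\nu(X)$. ∎
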